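\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\erank}{\operatorname{erank}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Phibar}{\overline\Phi}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{\mathsf T}
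\newcommand{\Sidak}{\v{S}id\'ak}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\title{Spectral entropy and a reverse \Sidak{} inequality\\for Gaussian maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian vector with unit variances, and let $k$ be
the exponential of the entropy of the normalized eigenvalues of its
correlation matrix. We prove that
$\Prob(\max_i|X_i|\le t)\le\Prob(|X_1|\le t)^k$ for every $t>0$, with no
assumption on the correlations. Equality holds only when $X$ consists of
independent variables repeated equally often, up to sign. The entropy
cannot be replaced by a R\'enyi entropy of order less than one, even if a
constant factor is lost in the exponent. The result follows from an
inequality of Brascamp--Lieb type for intersections of slabs, which needs
no isotropy and whose exponents involve the logarithm of the frame
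operator. We deduce that a compact set of unit vectors whose second moment
matrix, under some probability measure, has entropy at least $\log k$, for
an integer $k\ge2$, has Gaussian width at least that of $k$ orthonormal
vectors minus $O(1/\sqrt{\log k})$. We also bound the ball probabilities
of continuous stationary Gaussian processes whose spectral density has
finite entropy.
\end{abstract}

\section{Introduction and main results}

Let $X=(X_1,\ldots,X_N)$ be a centered Gaussian vector whose covariance
$R$ is a correlation matrix, possibly singular. Write $\gamma_n$ for the
standard Gaussian measure on $\R^n$, $g$ for a vector with this law, and
$\varphi$ and $\Phi$ for the standard normal density and distribution
function. Put
\[
 P(t)=2\Phi(t)-1,\qquad a_k=\E\max_{1\le j\le k}g_j.
\]
The inequality of Khatri and \Sidak{} \cite{Khatri,Sidak} says that
$\Prob(\max_i|X_i|\le t)\ge P(t)^N$. Thus $N$ correlated coordinates count
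for at most $N$ independent ones. We ask how many independent coordinates
they must count for, given the eigenvalues of $R$.

For a positive semidefinite matrix $\rho$, let $H(\rho)=-\tr(\rho\log\rho)$,
with $0\log0=0$. When $\tr\rho=1$, this is the von Neumann entropy. The
\emph{effective rank} of $R$ is
\begin{equation}\label{eq:erank}
 \erank R=e^{H(R/N)}=N\exp\Bigl(-\frac1N\tr(R\log R)\Bigr).
\end{equation}
It equals $k$ if $R$ has $k$ equal nonzero eigenvalues. For such flat
spectra, which are the subject of \cite{Paatur}, the geometric
Brascamp--Lieb inequality compares $X$ with $k$ independent normals.
Our main result gives an exact comparison for every spectrum.

\begin{theorem}[Reverse \Sidak{} inequality]\label{thm:sidak}
Let $R$ be an $N\times N$ correlation matrix and $X\sim N(0,R)$.
\begin{enumerate}
\item For every $t\in(0,\infty)$,
\begin{equation}\label{eq:main}
 \Prob\Bigl(\max_{1\le i\le N}|X_i|\le t\Bigr)\le P(t)^{\erank R}.
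\end{equation}
Equality holds if and only if, after permuting the coordinates and changing
their signs, $R$ is block diagonal with all-ones blocks of equal size.
\item More generally, for all $t_1,\ldots,t_N\in(0,\infty)$,
\begin{equation}\label{eq:product}
 \Prob(|X_i|\le t_i\text{ for all }i)\le\prod_{i=1}^NP(t_i)^{\theta_i},
 \qquad\theta_i=e^{-(R\log R)_{ii}}.
\end{equation}
Equality holds if and only if $R_{ij}\ne0$ implies $|R_{ij}|=1$ and
$t_i=t_j$.
\end{enumerate}
\end{theorem}

In particular, fix an integer $k$. Among correlation matrices of all sizes
with effective rank at least $k$, the identity matrix $I_k$ makes
$\max_i|X_i|$ stochastically smallest. The same conclusion follows if the
participation ratio $N^2/\tr R^2$ is at least $k$, since R\'enyi entropies
do not increase with their order. Order one is the threshold for such a
comparison; see \cref{prop:renyi}. In statistical terms, suppose that
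$N$ two-sided normal tests are corrected by \Sidak's rule as though there
were $\erank R$ independent tests. Under the complete null hypothesis, the
familywise error rate is then never below the nominal level.

\Cref{thm:sidak} comes from a geometric inequality that allows arbitrary
weights and sets without symmetry. Let $u_1,\ldots,u_N\in S^{n-1}$ and
$d_1,\ldots,d_N>0$, and define
\begin{equation}\label{eq:theta}
 A=\sum_{i=1}^Nd_iu_iu_i^\T,\qquad
 \theta_i=d_i\exp\bigl(-\ip{u_i}{(\log A)u_i}\bigr).
\end{equation}
The logarithm is taken on the span of the $u_i$.

\begin{theorem}[Slab inequality without isotropy]\label{thm:slabs}
Let $K\subset\R^n$ be a Borel set with $\gamma_n(K)>0$ and Gaussian
barycenter $b=\gamma_n(K)^{-1}\int_Kx\,d\gamma_n(x)$. Suppose that
$J_1,\ldots,J_N$ are closed intervals, possibly unbounded, with
$\ip{x}{u_i}\in J_i$ for all $x\in K$. With the exponents in
\eqref{eq:theta},
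\begin{equation}\label{eq:slabs}
 \gamma_n(K)\le e^{-\norm b^2/2}
 \prod_{i=1}^N\gamma_1\bigl(J_i-\ip b{u_i}\bigr)^{\theta_i}.
\end{equation}
\end{theorem}

We next consider the expected maximum without absolute values. For a
nonempty compact set $S\subset S^{n-1}$, let $w(S)=\E\max_{u\in S}\ip gu$.
Say that $S$ \emph{carries} $\rho$ if $\rho=\int uu^\T\,d\mu(u)$ for some
probability measure $\mu$ on $S$. A subset of $S^{k-1}$ that carries
$I_k/k$ has $w(S)\ge a_k$ \cite[Proposition~2.2]{Paatur}. Up to a vanishing
error, this bound depends only on the entropy of the matrix.

\begin{theorem}[Width and entropy]\label{thm:width}
Let $\rho$ be an $n\times n$ positive semidefinite matrix of trace one.
\begin{enumerate}
\item If a compact set $S\subset S^{n-1}$ carries $\rho$, then
\begin{equation}\label{eq:width}
 e^{H(\rho)}\le22\,(w(S)+5)\,e^{w(S)^2/2}.
\end{equation}
Hence there is an absolute constant $C$ such that, for integers $k\ge2$,
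\begin{equation}\label{eq:width-ak}
 H(\rho)\ge\log k\quad\Longrightarrow\quad
 w(S)\ge a_k-\frac C{\sqrt{\log k}}.
\end{equation}
\item Some finite set $S\subset S^{n-1}$ carries $\rho$ and has
$w(S)\le2\sqrt{2H(\rho)}+\sqrt{2\pi}$.
\end{enumerate}
\end{theorem}

Orthonormal bases show that \eqref{eq:width} is optimal up to an absolute
factor. As $H(\rho)\to\infty$, the two assertions place the least width of
a set carrying $\rho$ between $1-o(1)$ and $2+o(1)$ times
$\sqrt{2H(\rho)}$, whatever the shape of the spectrum. For correlation
matrices, \eqref{eq:width-ak} gives $\E\max_iX_i\ge a_k-C/\sqrt{\log k}$
whenever $\erank R\ge k$. The error term cannot simply be deleted; see
\cref{rem:one-sided}.

Since \eqref{eq:main} does not deteriorate when the sampling is refined,
it also applies in continuous time.

\begin{corollary}[Stationary processes]\label{cor:stationary}
Let $(X_s)_{s\in\R}$ be a centered stationary Gaussian process with
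continuous paths and $\E X_0X_s=\int e^{2\pi\mathrm i\xi s}f(\xi)\,d\xi$,
where $f$ is a probability density and $f\log f$ is integrable. Put
$h(f)=-\int f\log f$. For all $t,T>0$,
\[
 \Prob\Bigl(\max_{0\le s\le T}|X_s|\le t\Bigr)\le P(t)^{Te^{h(f)}}.
\]
\end{corollary}

The proof of \cref{thm:slabs} observes a Gaussian point conditioned on $K$
through decreasing noise, beginning with the top eigenspace of $A$. Each
direction $u_i$ yields a martingale that stays in $J_i$, and keeping it
there consumes relative entropy. The order of observation lets us charge
these costs to the directions separately, with weights that increase in
time. The geometric mean of the $i$th weight is exactly $\theta_i$. An
inequality for truncated normal laws then shows that an increasing weight
costs at least as much as a constant weight with the same geometric mean.

\subsection{Relation to earlier work}

The starting point is the work of Paatur \cite{Paatur}, who studies the
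least expected maximum over correlation matrices with a flat spectrum and
obtains linear stability and a divisibility gap. That paper ends by
raising the case of unequal eigenvalues, in connection with block
recovery. Here we establish the underlying comparison for arbitrary
eigenvalues. We do not prove a stability estimate.

The closest earlier inequality is the geometric Brascamp--Lieb inequality
\cite{BL,Ball}. In the form given by Chen, Dafnis, and Paouris
\cite[Theorem~1]{CDP}, it yields \eqref{eq:product} with exponents $d_i$
whenever $R\preceq\diag(1/d_i)$, or equivalently $A\preceq I_n$. In that
case $\theta_i\ge d_i$ in \eqref{eq:theta}, so \cref{thm:slabs} contains
this bound. The difference can be large. If all off-diagonal correlations
equal $1/2$, the condition $A\preceq I_n$ forces $\sum_id_i\le2$, whereas
$\erank R\sim2\sqrt N$. For general test functions the condition
$A\preceq I_n$ is necessary \cite[Remark~2]{CDP}. Our larger exponents are
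possible because we work with intervals and center at the barycenter.

Talagrand's majorizing measure theorem \cite{Talagrand} describes Gaussian
widths in metric terms, and Mourtada \cite{Mourtada} has recently
characterized Gaussian small ball probabilities through covering numbers
and local widths. These descriptions hold up to universal constants. They
do not give an exact comparison such as \eqref{eq:main}, or the factor
$1/2$ in the exponent of \eqref{eq:width}. For stationary processes,
upper bounds by decoupling appear in \cite{KLS,Weber}, and Feldheim,
Feldheim, and Mukherjee \cite{FFM} determine when the ball probability
decays exponentially in $T$. The quantity $e^{h(f)}$ is Campbell's
coefficient rate \cite{Campbell}, and the term effective rank is from
\cite{RV}. Other functions of the eigenvalues have been proposed as
effective numbers of tests in statistical genetics \cite{Cheverud,LiJi}.

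Our main tool is Eldan's stochastic localization \cite{Eldan}. The
entropic approach to Brascamp--Lieb inequalities is developed in
\cite{CCE}, and Lehec \cite{Lehec} gave a stochastic proof. The entropy
identity in \cref{sec:localization} is an anisotropic version of a formula
used by Eldan and Mikulincer \cite{EM}. The covariance path is the reverse
water-filling of Gaussian rate-distortion theory \cite[Chapter~10]{CT}.
The new steps are the use of this path for a frame operator, the weighted
estimate in \cref{prop:direction}, and the scalar inequality in
\cref{prop:scalar} on which it rests.

\section{Entropy and variance of truncated normal laws}\label{sec:scalar}

Fix a compact interval $J$ with nonempty interior. For $c>0$ and $z\in\R$,
let $W(c,z)=-\log\Prob(z+\sqrt c\,g_1\in J)$. The law $N(z,c)$ conditioned
on $J$ has mean $x=z-cW_z$ and variance $c(1-q)$, where $q=cW_{zz}$.
We have $q<1$, and \eqref{eq:q-endpoints} below shows that $q>0$. Since
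$\partial x/\partial z=1-q$, the map $z\mapsto x$ is an analytic
diffeomorphism of $\R$ onto the interior of $J$. We use $(c,x)$ as
coordinates, write $q=q_J(c,x)$, and define
\begin{equation}\label{eq:Psi}
 \Psi_J(c,x)=\max_{z\in\R}\Bigl\{W(c,z)-\frac{(z-x)^2}{2c}\Bigr\}.
\end{equation}
The expression in braces is strictly concave in $z$, and its maximizer is
the parameter that gives the mean $x$. Thus $\Psi_J(c,x)$ is the relative
entropy of the conditioned law with respect to $N(x,c)$. Both $\Psi_J$ and
$q_J$ are analytic in $c$, $x$, and the endpoints of $J$.

\begin{lemma}\label{lem:Psi}
For $c>0$ and $x$ in the interior of $J$,
\begin{equation}\label{eq:Psi-derivatives}
 \partial_c\Psi_J=\frac q{2c},\qquad
 \partial_x^2\Psi_J=\frac q{c(1-q)},\qquad
 \Psi_J(1,x)\ge-\log\gamma_1(J-x).
\end{equation}
If $\delta>0$ and $[x-\delta,x+\delta]\subset J$, then
$0<\Psi_J(c,x)\le-\log P(\delta/\sqrt c)$.
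\end{lemma}

\begin{proof}
At the maximizer, $\partial_x\Psi_J=(z-x)/c=W_z$ and
$\partial_c\Psi_J=W_c+W_z^2/2$. The heat equation
$W_c=(W_{zz}-W_z^2)/2$ gives the first identity, and
$\partial z/\partial x=1/(1-q)$ gives the second. The lower bounds follow
by choosing $z=x$ in \eqref{eq:Psi}. For the upper bound, symmetry of
$[x-\delta,x+\delta]$ and $\cosh\ge1$ give
$e^{-W(c,z)}\ge e^{-(z-x)^2/(2c)}P(\delta/\sqrt c)$ for every $z$.
\end{proof}

\begin{proposition}[Scalar inequality]\label{prop:scalar}
Let $\Psi=\Psi_J(c,x)$ and $q=q_J(c,x)$. For every $\zeta>1$,
\begin{equation}\label{eq:scalar}
 2\Psi\log\zeta>\frac{q^2(\zeta-1)}{1+q(\zeta-1)}.
\end{equation}
\end{proposition}

The pair $(\Psi,q)$ is invariant under affine changes of variable. We may
therefore take the conditioned variable $Y$ to be a standard normal
restricted to $[-t_-,t_+]$, with $t_-\ge|t_+|$. We first reduce to
$t_-=t_+$.

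\begin{lemma}[Symmetric intervals are extremal]\label{lem:symmetric}
Among all such intervals with a given value of $\Psi$, the symmetric
interval has the largest value of $q$.
\end{lemma}

\begin{proof}
Let $Z=\gamma_1([-t_-,t_+])$, and let $f_\pm=\varphi(t_\pm)/Z$ be the
densities of $Y$ at the endpoints. Put $\mu=-\E Y=f_+-f_-\ge0$. The
distances from the mean to the endpoints are $\ell_\pm=t_\pm\pm\mu>0$.
Write $V=1-q$ for the variance. Then $\Psi=-\log Z-\mu^2/2$, and
$\E Y^2=1-t_-f_--t_+f_+$ gives
\begin{equation}\label{eq:q-endpoints}
 q=f_-\ell_-+f_+\ell_+.
\end{equation}
Denote derivatives of $\Psi$ and $q$ with respect to $t_\pm$ by
subscripts. For a fixed continuous function $h$, the derivative of
$\E h(Y)$ with respect to $t_\pm$ is $f_\pm(h(\pm t_\pm)-\E h(Y))$. Hence
\[
 \Psi_\pm=-f_\pm(1\mp\mu\ell_\pm),\qquad q_\pm=-f_\pm(\ell_\pm^2-V).
\]
Both derivatives of $\Psi$ are negative, because
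$\mu\ell_+\le f_+\ell_+\le q<1$. Multiplying out,
\begin{equation}\label{eq:jacobian}
 q_-\Psi_+-q_+\Psi_-=f_-f_+(\ell_-+\ell_+)Q,\qquad
 Q=\ell_--\ell_+-\mu(\ell_-\ell_+-V).
\end{equation}

We claim that $Q\ge0$. The function $h(y)=(t_+-y)(y+t_-)$ vanishes at both
endpoints, so integration by parts gives
$\E[Yh(Y)]=\E h'(Y)=\ell_+-\ell_-$. Also $\E h(Y)=\ell_-\ell_+-V$. Thus
$Q=-\Cov(Y,h(Y))$. Write $t_\pm=t\mp s$ with $t>0$ and $s\ge0$. The
variable $U=Y+s$ has density proportional to $e^{sy-y^2/2}$ on $[-t,t]$,
and $h(Y)=t^2-U^2$. Conditioning on $|U|$ yields
\[
 Q=\Cov(U,U^2)=\Cov\bigl(|U|\tanh(s|U|),U^2\bigr)\ge0,
\]
since both entries are nondecreasing functions of $|U|$.

For fixed $s\ge0$, the function $\Psi$ decreases from $\infty$ to $0$ as
$t$ runs over $(0,\infty)$, with derivative $\Psi_-+\Psi_+<0$. Each level
set of $\Psi$ is therefore a smooth graph $t=t(s)$ over $[0,\infty)$.
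Along this graph,
\[
 \frac{dq}{ds}=\frac{2(q_-\Psi_+-q_+\Psi_-)}{\Psi_-+\Psi_+}\le0
\]
by \eqref{eq:jacobian}. The largest value of $q$ occurs at $s=0$.
\end{proof}

\begin{proofof}{Proposition {\ref{prop:scalar}}}
The right side of \eqref{eq:scalar} increases with $q$. By
\cref{lem:symmetric}, it suffices to treat the interval $[-t,t]$, for which
$\Psi=-\log P(t)$ and $q=2t\varphi(t)/P(t)$. With $\tau=t^2/2$,
\begin{equation}\label{eq:series}
 \frac1q=\int_0^1e^{\tau(1-y^2)}\,dy=\sum_{j\ge0}v_j\frac{\tau^j}{j!},
 \qquad v_j=\int_0^1(1-y^2)^j\,dy.
\end{equation}
Here $v_0=1$, $v_1=2/3$, $v_2=8/15$, and $v_j\ge1/(j+1)$ for all $j$.
We show that
\begin{equation}\label{eq:exponential}
 \frac{1-s}s\bigl(e^{s(\tau+1/2)}-1\bigr)<\frac1q\qquad(0<s<1).
\end{equation}
As a power series in $\tau$, the left side has constant term at most
$(1-s)e^{s/2}/2\le1/2$. For $j\ge1$, its coefficient of $\tau^j/j!$ is
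$(1-s)s^{j-1}e^{s/2}$. This is at most $1$ for $j=1$. Since $\sqrt e<5/3$,
it is at most $5/12$ for $j=2$, and for $j\ge3$ it is at most
\[
 \frac5{3j}\Bigl(1-\frac1j\Bigr)^{j-1}\le\frac{20}{27j}\le\frac1{j+1}.
\]
The right side of \eqref{eq:exponential} therefore exceeds the left by at
least $1/2-\tau/3+7\tau^2/120$. This quadratic is positive, as its
discriminant is $1/9-7/60<0$.

Letting $s\downarrow0$ in \eqref{eq:exponential} gives $q(1+t^2)\le2$.
From $d\Psi/dt=-q/t$ and $dq/dt=-q(t^2-1+q)/t$ we obtain
\[
 \frac d{dt}\Bigl(\Psi-\frac q{1+t^2}\Bigr)
 =\frac q{t(1+t^2)}\Bigl(q-\frac2{1+t^2}\Bigr)\le0.
\]
The differentiated function vanishes at infinity, so
$2\Psi(\tau+1/2)\ge q$.

Finally, take $s=q(\zeta-1)/(1+q(\zeta-1))$, so that
$\zeta=1+s/(q(1-s))$. Then \eqref{eq:exponential} reads
$\log\zeta>s(\tau+1/2)$. Consequently $2\Psi\log\zeta>qs$, which is
\eqref{eq:scalar}.
\end{proofof}

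\section{Localization along the spectrum}\label{sec:localization}

In this section the matrix $A$ in \eqref{eq:theta} is invertible, with
extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and $K$ is a
bounded Borel set of positive measure with Gaussian barycenter $b$.

\subsection{The entropy identity}

For $r\ge0$, use functional calculus to define
\begin{equation}\label{eq:path}
 C_r=\bigl(\max\{1,rA\}\bigr)^{-1},\qquad
 G_r=A\,\ind_{(1,\infty)}(rA).
\end{equation}
Then $C_0=I_n$ and $C_r^{-1}\succeq rA$. Except at finitely many times,
$(C_r^{-1})'=G_r$ and $C_r'=-C_rG_rC_r$.

For $y\in\R^n$, consider the probability density proportional to
\begin{equation}\label{eq:tilt}
 \ind_K(x)\exp\bigl(\ip yx-\tfrac12\ip x{C_r^{-1}x}\bigr).
\end{equation}
Its mean $b(r,y)$ is bounded. The Jacobian of $b(r,\cdot)$ is the
covariance of this density, which is bounded and positive definite. So,
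for a standard Brownian motion $B$ in $\R^n$, the equation
\[
 dy_r=G_rb(r,y_r)\,dr+G_r^{1/2}\,dB_r,\qquad y_0=0,
\]
has a unique strong solution. Let $p_r$ be the density \eqref{eq:tilt}
with $y=y_r$, and let $b_r$ and $\Sigma_r$ be its mean and covariance.
In particular, $b_0=b$. It\^o's formula gives the usual localization
equations
\begin{equation}\label{eq:localization}
 dp_r(x)=p_r(x)\ip{x-b_r}{G_r^{1/2}\,dB_r},\qquad
 db_r=\Sigma_rG_r^{1/2}\,dB_r.
\end{equation}
For a unit vector $u$, define
\begin{equation}\label{eq:cost}
 \mathcal E(u)=\E\int_0^\infty\frac r2\,
 \norm{G_r^{1/2}(C_r-\Sigma_r)u}^2\,dr.
\end{equation}

\begin{lemma}\label{lem:entropy}
We have
$\sum_id_i\,\mathcal E(u_i)\le-\log\gamma_n(K)-\norm b^2/2$.
\end{lemma}

\begin{proof}
The relative entropy of $p_r$ with respect to $N(b_r,C_r)$ is
\[
 D_r=\int p_r\log p_r\,dx+\frac12\log\det(2\pi C_r)
       +\frac12\tr(C_r^{-1}\Sigma_r).
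\]
It is nonnegative, and $D_0=-\log\gamma_n(K)-\norm b^2/2$. For $x\in K$,
the ratio $p_r(x)/p_0(x)$ is a stochastic exponential with a uniformly
bounded integrand. We may therefore take expectations in It\^o's formula
for $p_r(x)\log p_r(x)$ and integrate over $K$. Also,
$\Sigma_r+b_rb_r^\T=\int xx^\T p_r(x)\,dx$ is a bounded martingale.
Together with \eqref{eq:localization}, these facts give, for almost
every $r$,
\[
 \frac d{dr}\E\int p_r\log p_r\,dx=\frac12\E\tr(G_r\Sigma_r),\qquad
 \frac d{dr}\E\Sigma_r=-\E[\Sigma_rG_r\Sigma_r].
\]
It follows that
\begin{align*}
 -\frac d{dr}\E D_r
 &=\frac12\E\tr\bigl(G_rC_r-2G_r\Sigma_r
                         +C_r^{-1}\Sigma_rG_r\Sigma_r\bigr)\\
 &=\frac12\E\tr\bigl(C_r^{-1}(C_r-\Sigma_r)G_r(C_r-\Sigma_r)\bigr).
\end{align*}
Now use $C_r^{-1}\succeq r\sum_id_iu_iu_i^\T$, integrate in $r$, and
recall that $D_r\ge0$.
\end{proof}

\subsection{The weight of a direction}

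Fix a unit vector $u$. Let $\sigma_\lambda$ be the squared length of its
projection on the eigenspace of $A$ with eigenvalue $\lambda$. Set
\begin{equation}\label{eq:c-kappa}
 c(r)=\ip u{C_ru},\qquad
 \kappa(r)=rc(r)=\sum_\lambda\sigma_\lambda\min\{r,1/\lambda\}.
\end{equation}
The function $c$ is positive and decreases from $1$ to $0$, so
$-c'(s)\,ds$ is a probability measure. It is supported in
$[1/\lambda_{\max},\infty)$. Let $\omega(r)$ be the geometric mean of the
future values of $\kappa$ under this measure:
\begin{equation}\label{eq:omega}
 \log\omega(r)=\frac1{c(r)}\int_r^\infty\log\kappa(s)\,(-c'(s))\,ds.
\end{equation}

\begin{lemma}\label{lem:weight}
We have $\kappa\le\omega\le1/\lambda_{\min}$. Moreover,
\begin{equation}\label{eq:weight}
 \omega(0)=\exp\bigl(-\ip u{(\log A)u}\bigr),\qquad
 \omega'=-\frac{c'}c\,\omega\log\frac\omega\kappa,
\end{equation}
where the second identity holds except at finitely many times.
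\end{lemma}

\begin{proof}
The bounds hold because $\kappa$ is nondecreasing and at most
$1/\lambda_{\min}$. Differentiating $c\log\omega$ gives the equation for
$\omega'$. For the initial value, write $\log\kappa(s)=\log c(s)+\log s$
and use
$-c'(s)=\sum_\lambda\sigma_\lambda\ind_{\{s>1/\lambda\}}/(\lambda s^2)$.
Then
\[
 \log\omega(0)=\int_0^1\log c\,dc
  +\sum_\lambda\sigma_\lambda\int_{1/\lambda}^\infty
     \frac{\log s}{\lambda s^2}\,ds
 =-1+\sum_\lambda\sigma_\lambda(1-\log\lambda).
\]
Since $\sum_\lambda\sigma_\lambda=1$, this equals $-\ip u{(\log A)u}$.
\end{proof}

\subsection{The cost of confinement}

Suppose now that $J$ is a compact interval with $\ip xu\in J$ for all
$x\in K$. The martingale $x_r=\ip{b_r}u$ stays in the interior of $J$,
since $p_r$ is a density. For $r>0$ abbreviate
\[
 \begin{gathered}
 \alpha=G_r^{1/2}C_ru,\qquad\beta=G_r^{1/2}\Sigma_ru,\qquad
 \zeta=\omega(r)/\kappa(r)\ge1,\\
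 \Psi=\Psi_J(c(r),x_r),\qquad q=q_J(c(r),x_r),
 \end{gathered}
\]
and define
\begin{equation}\label{eq:remainder}
 \begin{split}
 \Delta_r^J=\frac\omega{2c}\biggl[
 &\Bigl(2\Psi\log\zeta-\frac{q^2(\zeta-1)}{1+q(\zeta-1)}\Bigr)
      \norm\alpha^2\\
 &+\Bigl(\frac q{1-q}+\frac1\zeta\Bigr)
      \Bigl\lVert\beta-\frac{1-q}{1+q(\zeta-1)}\,\alpha\Bigr\rVert^2
 \biggr].
 \end{split}
\end{equation}
Both terms are nonnegative, the first by \cref{prop:scalar}.

\begin{proposition}[Directional estimate]\label{prop:direction}
With this notation,
\begin{equation}\label{eq:direction}
 \mathcal E(u)\ge e^{-\ip u{(\log A)u}}\,\Psi_J(1,\ip bu)
                   +\E\int_0^\infty\Delta_r^J\,dr.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and let $J_\delta=J+[-\delta,\delta]$. For the moment,
form $\Psi$ and $q$ with $J_\delta$ in place of $J$. We apply It\^o's
formula to
\[
 U_r=\omega(r)\,\Psi_{J_\delta}(c(r),x_r).
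\]
On bounded time intervals, $(c(r),x_r)$ stays in a compact subset of the
domain of $\Psi_{J_\delta}$, so the stochastic integral is a martingale.
We have $c'=-\norm\alpha^2$, and the quadratic variation of $x_r$ grows at
rate $\norm\beta^2$. By \eqref{eq:Psi-derivatives} and \eqref{eq:weight},
the drift of $U_r$ is
\[
 \frac\omega{2c}\Bigl[(2\Psi\log\zeta-q)\norm\alpha^2
                       +\frac q{1-q}\norm\beta^2\Bigr].
\]
Since $r=\omega/(c\zeta)$, the integrand in \eqref{eq:cost} is
$\omega\norm{\alpha-\beta}^2/(2c\zeta)$. The sum of these two quantities
is $\Delta_r^{J_\delta}$, because
\[
 \begin{split}
 \frac q{1-q}\norm\beta^2+\frac1\zeta\norm{\alpha-\beta}^2
 ={}&\frac{q\norm\alpha^2}{1+q(\zeta-1)}\\
  &+\Bigl(\frac q{1-q}+\frac1\zeta\Bigr)
   \Bigl\lVert\beta-\frac{1-q}{1+q(\zeta-1)}\,\alpha\Bigr\rVert^2.
 \end{split}
\]
By \cref{lem:Psi,lem:weight},
$0\le U_r\le-\lambda_{\min}^{-1}\log P(\delta/\sqrt{c(r)})$, which tends
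to zero as $r\to\infty$. Integrating and taking expectations, we find
\[
 \mathcal E(u)=\omega(0)\Psi_{J_\delta}(1,\ip bu)
                  +\E\int_0^\infty\Delta_r^{J_\delta}\,dr.
\]
As $\delta\downarrow0$, the functions $\Psi_{J_\delta}$ and $q_{J_\delta}$
converge to $\Psi_J$ and $q_J$ at interior points of $J$. Fatou's lemma and
\eqref{eq:weight} give \eqref{eq:direction}.
\end{proof}

\section{Proof of the reverse inequality and its equality cases}
\label{sec:main}

\begin{proofof}{Theorem {\ref{thm:slabs}}}
We may assume that $A$ is invertible. Otherwise, add an orthonormal basis
of its kernel to the family, with weights $1$ and intervals $\R$. This
changes neither side of \eqref{eq:slabs}.

If $K$ and the $J_i$ are bounded, \cref{lem:entropy,prop:direction} give
\begin{equation}\label{eq:sum}
 -\log\gamma_n(K)-\frac{\norm b^2}2
 \ge\sum_i\theta_i\,\Psi_{J_i}(1,\ip b{u_i}).
\end{equation}
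The lower bound in \eqref{eq:Psi-derivatives} turns this into
\eqref{eq:slabs}. In general, apply the bounded case to
$K\cap\{\norm x\le L\}$ and the intervals $J_i\cap[-L,L]$. The measures and
barycenters converge as $L\to\infty$, and the inequality passes to the
limit.
\end{proofof}

\begin{proofof}{Theorem {\ref{thm:sidak}}}
Let $n$ be the rank of $R$, and write $R=MM^\T$, where $M$ is an
$N\times n$ matrix with unit rows $u_i^\T$. Take $d_i=1$. Then
$A=M^\T M$ is invertible, and the singular value decomposition gives
$R\log R=M(\log A)M^\T$. Hence the exponents in \eqref{eq:product} and
\eqref{eq:theta} agree. Set $J_i=[-t_i,t_i]$ and
\[
 K=\{x\in\R^n:\ip x{u_i}\in J_i\text{ for all }i\}.
\]
This set is bounded and symmetric, so $b=0$ and \eqref{eq:slabs} becomes
\eqref{eq:product}.

Suppose that equality holds in \eqref{eq:product}. Then the last term of
\eqref{eq:direction} vanishes for each pair $(u_i,J_i)$. We first show
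that every $u_i$ is an eigenvector of $A$. If it had nonzero components
for two eigenvalues $\lambda>\lambda'$, then for
$1/\lambda<r<1/\lambda'$ we would have $\alpha\ne0$, and
$\kappa(s)>\kappa(r)$ for all $s>r$. Thus $\zeta>1$, and the strict
inequality \eqref{eq:scalar} would make \eqref{eq:remainder} positive
throughout this interval of times.

Write $Au_i=\lambda_iu_i$. For $r>1/\lambda_{\min}$, the matrix $G_r=A$ is
invertible, and each direction has $\zeta=1$ and $C_ru_i=c_iu_i$ with
$c_i=1/(r\lambda_i)$. The second term of \eqref{eq:remainder} shows that
we can fix such an $r$ for which, almost surely,
\[
 \Sigma_ru_i=c_i\bigl(1-q_{J_i}(c_i,\ip{b_r}{u_i})\bigr)u_i
 \qquad(1\le i\le N).
\]
Assume $\ip{u_i}{u_j}\ne0$. Nonorthogonal eigenvectors of a symmetric
matrix have the same eigenvalue. Applying this to $A$ and to $\Sigma_r$
gives $c_i=c_j=:c$ and
\begin{equation}\label{eq:q-equal}
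 q_{J_i}(c,\ip x{u_i})=q_{J_j}(c,\ip x{u_j})
\end{equation}
for $x=b_r$, almost surely. The drift of $y_r$ is bounded and lies in the
range of $G_r^{1/2}$. By Girsanov's theorem, the law of $y_r$ is
equivalent to $N(0,rA-I_n)$ and has full support. The map $b(r,\cdot)$ is a
local diffeomorphism fixing the origin. By continuity,
\eqref{eq:q-equal} holds for all $x$ near the origin.

If $u_i\ne\pm u_j$, we can vary $\ip x{u_i}$ while keeping $\ip x{u_j}=0$.
Then the analytic function $q_{J_i}(c,\cdot)$ is constant. This is
impossible: it is less than $1$, and it tends to $1$ at the endpoints,
because a law on $[-t_i,t_i]$ with mean $s$ has variance at most
$t_i^2-s^2$. Hence $|R_{ij}|=1$. Taking $x=0$ in \eqref{eq:q-equal} gives
$t_i=t_j$, since \eqref{eq:series} is strictly increasing in $t$.

Conversely, under the stated condition the coordinates split into
independent classes, and within each class they agree up to sign and share
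a threshold. On a class of size $m$ we have $R\log R=(\log m)R$, so
$\theta_i=1/m$. Equality in \eqref{eq:product} follows. This proves the
second assertion.

By \eqref{eq:erank} and the arithmetic--geometric mean inequality,
$\sum_i\theta_i\ge\erank R$, with equality exactly when all $\theta_i$
coincide. Taking $t_i=t$ proves \eqref{eq:main}. Equality there holds
precisely when there are classes as above and they all have the same size.
\end{proofof}

For $\alpha>0$ with $\alpha\ne1$, let
$k_\alpha(R)=\bigl(\tr[(R/N)^\alpha]\bigr)^{1/(1-\alpha)}$ be the
exponential of the R\'enyi entropy. If $\alpha>1$, then
$k_\alpha(R)\le\erank R$, and \eqref{eq:main} holds with this exponent.

\begin{proposition}[Optimality of the order]\label{prop:renyi}
Let $0<\alpha<1$ and $c>0$. There is a correlation matrix $R$ for which
$\Prob(\max_i|X_i|\le2)>P(2)^{ck_\alpha(R)}$.
\end{proposition}

\begin{proof}
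For $N\ge3$, let $\varepsilon=1/\log N$ and
$X_i=\sqrt{1-\varepsilon}\,g_0+\sqrt\varepsilon\,g_i$, with independent
standard normals $g_0,\ldots,g_N$. As $N\to\infty$, the variable
$\max_i|X_i|$ converges in probability to $|g_0|+\sqrt2$. The probability
in the statement therefore has a positive limit. But $R/N$ has the
eigenvalue $\varepsilon/N$ with multiplicity $N-1$, so
$k_\alpha(R)\to\infty$.
\end{proof}

\section{Gaussian width under a second moment constraint}\label{sec:width}

For a maximum without absolute values, the relevant set $K$ need not be
centered. We choose the weights by a variational argument so that the
first-order contributions of its barycenter cancel.

\subsection{The lower bound}

We prove the first assertion of \cref{thm:width}. Put $w=w(S)$ and
$L=\log(2w+10)$. By Carath\'eodory's theorem,
$\rho=\sum_{i=1}^Np_i^0u_iu_i^\T$ for some $u_i\in S$ and a probability
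vector $p^0$. For any probability vector $p$, define
\[
 \bar u(p)=\sum_ip_iu_i,\qquad
 \Gamma(p)=\sum_ip_iu_iu_i^\T-\bar u(p)\bar u(p)^\T,\qquad
 F(p)=H(\Gamma(p))-L\tr\Gamma(p).
\]
Choose $p$ to maximize the continuous function $F$. Write
$\Gamma=\Gamma(p)$ and $E=F(p)-\tr\Gamma$.

Operator monotonicity of the logarithm gives
$H(\rho_1+\rho_2)\le H(\rho_1)+H(\rho_2)$ for positive semidefinite
matrices. Also, $H$ is at most $1/e$ on matrices of rank at most one, and
all the covariance matrices above have trace at most one. Therefore
\begin{equation}\label{eq:H-E}
 H(\rho)\le H(\Gamma(p^0))+\frac1e\le F(p)+L+\frac1e\le E+L+1+\frac1e.
\end{equation}
We will show that $E\le w^2/2+1$, and may assume $E>0$.

From now on consider only indices with $p_i>0$. Put $z_i=u_i-\bar u(p)$
and $\ell_i=\norm{z_i}\le2$. Move $p$ along the line through the $i$th
vertex of the simplex. For small displacements of either sign, the support
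of $p$ and the range of $\Gamma(p)$ do not change, so $F$ is
differentiable along this line. The derivative of $\Gamma(p)$ is
$z_iz_i^\T-\Gamma$. Stationarity gives
\[
 -\ip{z_i}{(\log\Gamma)z_i}-(1+L)\ell_i^2=E.
\]
In particular, $\ell_i>0$. For the unit vectors $z_i/\ell_i$ and the
weights $d_i=p_i\ell_i^2$, the matrix in \eqref{eq:theta} is $\Gamma$, and
the exponents are
\begin{equation}\label{eq:stationary-weights}
 \theta_i=2e(w+5)\,p_i\ell_i^2\,e^{E/\ell_i^2}.
\end{equation}

Let $K=\{x:\max_i\ip x{z_i}\le w\}$, with Gaussian barycenter $b$. The
median of a convex function of a Gaussian vector is at most its mean
\cite{Kwapien}. Since $\E\max_i\ip g{z_i}\le w$, we get
$\gamma_n(K)\ge1/2$. The numbers $s_i=(w-\ip b{z_i})/\ell_i$ are
nonnegative because $b\in K$. \Cref{thm:slabs}, with
$J_i=(-\infty,w/\ell_i]$, and the inequality
$-\log\Phi\ge\Phibar:=1-\Phi$ imply
\begin{equation}\label{eq:budget}
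 \frac{\norm b^2}2+\sum_i\theta_i\Phibar(s_i)\le\log2.
\end{equation}
Thus $\norm b^2/2\le\log2$ and $\norm b<3/2$. Consequently,
\[
 1+s_i\le\frac{w+5}{\ell_i},\qquad
 \frac{s_i^2}2\le\frac{w^2/2-w\ip b{z_i}}{\ell_i^2}+\log2.
\]
Combine these estimates with \eqref{eq:stationary-weights}, the standard
bound $\Phibar(s)\ge\varphi(s)/(1+s)$ for $s\ge0$, and $e>\sqrt{2\pi}$.
With $\xi_i=E-w^2/2+w\ip b{z_i}$, the result is
\[
 \theta_i\Phibar(s_i)\ge p_i\ell_i^3e^{\xi_i/\ell_i^2}
                     \ge p_i(\xi_i)_+^{3/2}.
\]
The last step uses $e^x\ge x_+^{3/2}$. Since $\sum_ip_iz_i=0$, Jensen's
inequality and \eqref{eq:budget} give $(E-w^2/2)_+^{3/2}\le\log2$. Hence
$E\le w^2/2+1$. Substituting in \eqref{eq:H-E} and using
$2e^{2+1/e}<22$ proves \eqref{eq:width}.

Suppose now that $H(\rho)\ge\log k$. If $w\ge\sqrt{2\log k}$, then
$w\ge a_k$. Otherwise \eqref{eq:width} gives
$w^2\ge2\log k-\log\log k-O(1)$. The classical expansion of the expected
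maximum gives $a_k^2=2\log k-\log\log k+O(1)$. So $a_k^2-w^2$ is bounded
above by an absolute constant. Dividing by $a_k+w$ proves
\eqref{eq:width-ak}.

\begin{remark}\label{rem:one-sided}
Let $N=4$, and let all off-diagonal entries of $R$ equal $1/3$. The
eigenvalues of $R/4$ are $1/2,1/6,1/6,1/6$, so $\erank R=\sqrt{12}>3$.
However, $a_3=3/(2\sqrt\pi)$ and $a_4=6\pi^{-3/2}\arctan\sqrt2$ give
\[
 \E\max_iX_i=\sqrt{2/3}\,a_4<0.841<0.846<a_3.
\]
Thus \eqref{eq:width-ak} fails with $C=0$. It also follows that the
one-sided analogue $\Prob(\max_iX_i\le t)\le\Phi(t)^{\erank R}$ of
\eqref{eq:main} fails for some real $t$.
\end{remark}

\subsection{A construction for every spectrum}

We prove the second assertion of \cref{thm:width}. Write $H=H(\rho)$ and
$\rho=\sum_j\lambda_je_je_j^\T$, with orthonormal $e_j$ and $\lambda_j>0$.
If $H=0$, a single point suffices. Otherwise let
$\mathcal J=\{j:\lambda_j\ge e^{-H}\}$. This set is nonempty and has at
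most $e^H$ elements. For $l\notin\mathcal J$, put
\[
 s_l^2=\frac H{\log(1/\lambda_l)}<1,\qquad s_l>0.
\]
The definition of $H$ gives $\sum_{l\notin\mathcal J}\lambda_l/s_l^2\le1$.

Choose $j\in\mathcal J$ with probability proportional to $\lambda_j$.
Independently, select each $l\notin\mathcal J$ with probability
$\lambda_l/s_l^2$, and select no index with the remaining probability.
Set
\[
 u=\sqrt{1-s_l^2}\,e_j\pm s_le_l
\]
with an independent uniform sign if $l$ is selected, and $u=e_j$ if no
index is selected. The matrix $\E uu^\T$ is diagonal in the $e_j$. Its
entries outside $\mathcal J$ are the $\lambda_l$. Its entries in
$\mathcal J$ are proportional to the $\lambda_j$, and its trace is one.
Hence it equals $\rho$.

Let $S$ be the finite set of values of $u$, and write $g_j=\ip g{e_j}$.
Then
\[
 \max_{u\in S}\ip gu\le\max_{j\in\mathcal J}|g_j|
                        +\max_{l\notin\mathcal J}s_l|g_l|,
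\]
where an empty maximum is zero. Use the union bound and
$\Prob(|g_1|>x)\le e^{-x^2/2}$. Since $|\mathcal J|e^{-H}\le1$ and
$\sum_{l\notin\mathcal J}e^{-H/s_l^2}\le1$, each maximum on the right
exceeds $\sqrt{2H}+x$ with probability at most $e^{-x^2/2}$ for $x\ge0$.
Each therefore has mean at most $\sqrt{2H}+\sqrt{\pi/2}$. This finishes
the proof of \cref{thm:width}.

\section{Ball probabilities of stationary processes}\label{sec:stationary}

\begin{proofof}{Corollary {\ref{cor:stationary}}}
Let $\rho_T$ be the integral operator on $L^2[0,T]$ with kernel
$T^{-1}\E X_sX_{s'}$. It is positive and compact. Let $R_N$ be the
correlation matrix of $(X_{iT/N})_{i=1}^N$. The nonzero eigenvalues of
$R_N/N$ are those of the operator obtained by replacing this kernel by its
step approximation on the grid. The kernel is continuous, so these
operators converge to $\rho_T$ in norm, and their ordered eigenvalues
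converge. The function $\eta(x)=-x\log x$ is nonnegative on $[0,1]$.
Fatou's lemma yields
\begin{equation}\label{eq:liminf}
 \liminf_{N\to\infty}H(R_N/N)\ge\sum_j\eta(\lambda_j),
\end{equation}
where the $\lambda_j$ are the eigenvalues of $\rho_T$.

Choose an orthonormal basis $(\psi_j)$ of $L^2[0,T]$ consisting of
eigenfunctions, and put
$\widehat\psi_j(\xi)=\int_0^T\psi_j(s)e^{-2\pi\mathrm i\xi s}\,ds$.
The spectral representation and the identities of Plancherel and Parseval
give
\[
 \lambda_j=\int\frac fT\,|\widehat\psi_j|^2\,d\xi,\qquad
 \int|\widehat\psi_j|^2\,d\xi=1,\qquad
 \sum_j|\widehat\psi_j(\xi)|^2=T.
\]
The function $\eta$ is concave and $\eta(f/T)$ is integrable. By Jensen's
inequality and Fubini's theorem,
\[
 \sum_j\eta(\lambda_j)\ge T\int\eta(f/T)\,d\xi=\log T+h(f).
\]
With \eqref{eq:liminf}, this gives $\liminf_N\erank R_N\ge Te^{h(f)}$.
Apply \eqref{eq:main} to the sampled vector and let $N\to\infty$.
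\end{proofof}

\section{Further questions}

\Cref{thm:sidak} identifies the equality cases but gives no rate of
approach to them. The remainder \eqref{eq:remainder} is explicit, and it
may be possible to extract from it an analogue of the block recovery in
\cite{Paatur} for arbitrary spectra.

For the expected maximum without absolute values, we do not know the true
order of the loss in \eqref{eq:width-ak}. It would also be of interest to
determine how the least width of a set carrying $\rho$ depends on the
shape of the spectrum, within the factor of two left by \cref{thm:width}.

Lastly, one can replace the slabs by cylinders over Euclidean balls, which
corresponds to maxima of correlated chi-square variables. Our argument
would then need a substitute for \cref{prop:scalar} in several dimensions,
and we have not proved one.

\end{document}
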